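# Large Margin Hierarchical Classification with Adaptive Edge Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification when the labels are the vertices of a tree and a mistake costs the tree distance between the predicted and correct labels. The Hieron algorithm of Dekel, Keshet and Singer has cumulative loss at most $R^2D\|\omega\|^2$, where $D$ is the diameter of the tree, $R$ bounds the instances, and $\omega$ separates the data. We give a polynomial-time algorithm whose loss, under the same assumptions, is $O\big(R^2\Omega^2\ln(1+D\|\omega\|^2/\Omega^2)\big)$. Here $\Omega$ is a tree norm of $\omega$ satisfying $\|\omega\|^2\le\Omega^2\le D\|\omega\|^2$. The algorithm needs no information about $\omega$, and it can reduce the dependence on the diameter from linear to logarithmic. For the squared hinge loss against the worst competing label, the bound is optimal on every tree, including its logarithm. For the tree induced error, we show that the asymptotic minimax value is exactly $R^2\Omega^2/2$. We also show that the number of errors of size at least $s$ can be kept to $O(R^2\Omega^2/s)$ for all $s$ at once, with no dependence on the size or depth of the tree.

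## 1. Introduction

In document categorization and phoneme recognition, labels come with a taxonomy, and confusing two siblings is less harmful than confusing two distant labels. Dekel, Keshet and Singer (2004) model this by attaching a vector $\omega^v$ to each edge of the taxonomy. The prototype of a label is the sum of the vectors above it, and the margin between two labels must be at least the square root of their distance. Their main theorem bounds the cumulative squared hinge loss of the online Hieron algorithm, and hence its tree induced error, by
$$R^2\,D\sum_v\|\omega^v\|^2 . \tag{1}$$
(They allow $D$ to be replaced by the largest error that Hieron happens to make.) The factor $D$ arises because Hieron divides each update evenly among the edges of a path. If only a few of those edges matter, most of the update is wasted.

Several later lines of work bear on this bound. The cost-sensitive passive-aggressive algorithms of Crammer et al. (2006) handle general costs and inseparable data, but on a tree they return Eq. (1). Van der Hoeven (2020) and Sakaue et al. (2024) obtain finite surrogate regret on inseparable data, again measuring the competitor in a Euclidean norm. Group $p$-norm algorithms (Gentile, 2003; Kakade et al., 2012) give bounds of order $R^2(q-1)D^{2/q}(\sum_v\|\omega^v\|^p)^{2/p}$, where $1<p\le2$ and $1/p+1/q=1$. These exploit sparsity but ignore the shape of the tree. If $D$ sibling edges have unit norm and the others vanish, they are of order at least $R^2D^2$ for every $p$, whereas our bound is $O(R^2D\ln D)$.

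The closest work is that of Choi, Sasaki and Srebro (2015). They weight the vertices so that each root-to-leaf path has total weight at most one, and train the weights together with a batch SVM. The resulting *structured shared Frobenius norm* is essentially our $\Omega$, so the norm itself is not new. It belongs to the family of variational norms studied by Micchelli et al. (2013) and Maurer and Pontil (2012). Our contribution is to show that this norm governs the online problem, and to determine the price of adapting to it.

Our algorithm treats the edge weights as learning rates and reallocates them on every round. Coordinate-wise rates are familiar from Duchi et al. (2011), logarithmic penalties for an unknown competitor from parameter-free learning (Orabona & Pál, 2016), and interpolation between additive and multiplicative updates from Ghai et al. (2020). Here the rates are coupled by one budget per path. This coupling keeps both the number of labels and the scale of the competitor out of the logarithm.

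Sec. 2 fixes notation. Sec. 3 presents the algorithm and the main theorem, and Sec. 4 converts it to a batch algorithm. Sec. 5 proves lower bounds, both for Hieron and for arbitrary algorithms. Sec. 6 gives two bounds on the tree induced error whose leading terms have no logarithm. The algorithms of that section are not computationally efficient.

## 2. Problem Setting

Let $\mathcal Y=\{0,\dots,k-1\}$ be the vertices of a tree $\mathcal T$ with root $0$ and diameter $D\ge1$. We identify each vertex $v\ne0$ with the edge to its parent. Let $[u,v]$ be the set of edges on the path between $u$ and $v$. The *tree induced error* is $\gamma(u,v)=|[u,v]|$. Instances lie in $\mathbb R^n$ and have norm at most $R$. Our upper bounds do not depend on $n$, and in the lower bounds $n$ is as large as needed.

A hypothesis $\mathbf w$ assigns a vector $\mathbf w^v$ to each edge, and $\|\mathbf w\|^2=\sum_v\|\mathbf w^v\|^2$. The prototype of label $v$ is $\mathbf W^v=\sum_{u\in[0,v]}\mathbf w^u$, and the prediction on $\mathbf x$ is $\hat y=\arg\max_v\mathbf W^v\cdot\mathbf x$. Adding one vector to all prototypes changes nothing below, so we may specify a hypothesis by arbitrary prototypes. The loss is
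$$\ell(\mathbf w,\mathbf x,y)=\max_{v\in\mathcal Y}\Big(\mathbf W^v\cdot\mathbf x-\mathbf W^y\cdot\mathbf x+\sqrt{\gamma(y,v)}\Big). \tag{2}$$
It is convex in $\mathbf w$ and nonnegative, and taking $v=\hat y$ shows that $\ell^2\ge\gamma(y,\hat y)$. Dekel et al. state Eq. (1) for the single term $v=\hat y$, and extend it to the full maximum in their Sec. 4. An upper bound for Eq. (2) covers both versions. We say that $\omega$ *separates* a sequence if it has zero loss on every example. This is exactly their margin assumption.

Define the set of *rates* and the *tree norm* by
$$\mathcal R=\Big\{r\ge0:\ \sum_{v\in[u,u']}r_v\le1\ \text{ for all }u,u'\in\mathcal Y\Big\},\qquad \Omega(\omega)^2=\min_{r\in\mathcal R}\sum_v\frac{\|\omega^v\|^2}{r_v}, \tag{3}$$
with $0/0=0$. Constraining only the paths from the root, as Choi et al. do, changes $\Omega$ by a factor of at most $\sqrt2$. Every feasible rate is at most $1$, and both $r_v=1/D$ and $r_v=\|\omega^v\|/\sum_u\|\omega^u\|$ are feasible. Hence
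$$\|\omega\|^2\le\Omega(\omega)^2\le D\|\omega\|^2,\qquad \Omega(\omega)\le\sum_v\|\omega^v\| . \tag{4}$$
For $\omega\neq0$ we write $\kappa(\omega)=D\|\omega\|^2/\Omega(\omega)^2\in[1,D]$. This ratio is large when each path has few important edges, even if the tree has many. For instance, if no path contains more than $j$ nonzero edges, then $\Omega(\omega)^2\le j\|\omega\|^2$.

## 3. An Online Algorithm

On round $i$ the learner holds a hypothesis $\mathbf w_i$, receives $\mathbf x_i$, predicts $\hat y_i$, and is shown $y_i$. Our learner stores the sum $\theta^v$ of the updates made on each edge and multiplies it by a rate. A first idea is to use the rates maximizing $\sum_vr_v\|\theta^v\|^2$. This objective is linear in $r$, so a small update can change the solution drastically. We therefore pass the rates through a slightly concave function. Fix $\eta\in(0,1)$ and define
$$\rho(r)=\frac{1-\eta}{D}+\frac{\eta}{6D}\cdot\frac{1+Dr}{3+\ln(1+Dr)},\qquad Q(\theta)=\max_{r\in\mathcal R}\sum_v\rho(r_v)\|\theta^v\|^2 . \tag{5}$$

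**Algorithm 1 (Adaptive Hieron).** Initialize $\theta_1=0$. For $i=1,\dots,m$:

- Let $r$ attain $Q(\theta_i)$, and set $\mathbf w_i^v=\rho(r_v)\,\theta_i^v$.
- Receive $\mathbf x_i$ and predict $\hat y_i=\arg\max_v\mathbf W_i^v\cdot\mathbf x_i$.
- Receive $y_i$. Let $\ell_i=\ell(\mathbf w_i,\mathbf x_i,y_i)$, let $v_i$ attain the maximum in Eq. (2), and set $\alpha_i=\ell_i/R^2$.
- Set $\theta_{i+1}=\theta_i+\Delta_i$, where $\Delta_i^v=\alpha_i\mathbf x_i$ on $[0,y_i]\setminus[0,v_i]$, $\Delta_i^v=-\alpha_i\mathbf x_i$ on $[0,v_i]\setminus[0,y_i]$, and $\Delta_i^v=0$ elsewhere.

The function $\rho$ is chosen so that $Q$ is smooth with respect to changes along any one path.

**Lemma 1.** *Let $r$ attain $Q(\theta)$ and let $\mathbf w^v=\rho(r_v)\theta^v$. If $\Delta$ vanishes outside a path and $\|\Delta^v\|\le\beta$ for all $v$, then*
$$Q(\theta+\Delta)\le Q(\theta)+2\langle\mathbf w,\Delta\rangle+\beta^2 .$$

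*Proof.* For a scalar $t\ge0$, put $u=1+Dt$ and $\Lambda=3+\ln u\ge3$. Then
$$\rho'(t)=\frac\eta6\cdot\frac{\Lambda-1}{\Lambda^2},\qquad\rho''(t)=-\frac{\eta D}6\cdot\frac{\Lambda-2}{u\Lambda^3}<0 .$$
Therefore
$$c(t):=\rho(t)+\frac{2\rho'(t)^2}{|\rho''(t)|}=\frac{1-\eta}D+\frac{\eta u}{6D}\cdot\frac{2\Lambda-3}{\Lambda-2}\le\frac{1-\eta}D+\frac\eta2\Big(\frac1D+t\Big).$$
A path has at most $D$ edges. So for every $\tilde r\in\mathcal R$, the values $c(\tilde r_v)$ sum to at most $1$ along any path.

Let $r'$ attain $Q(\theta+\Delta)$ and let $\delta=r'-r$. For $\tau\in[0,1]$ define
$$f(\tau)=\sum_v\rho(r_v+\tau\delta_v)\,\|\theta^v+\tau\Delta^v\|^2 .$$
Optimality of $r$ over the convex set $\mathcal R$ gives $\sum_v\rho'(r_v)\delta_v\|\theta^v\|^2\le0$. Hence $f'(0)\le2\langle\mathbf w,\Delta\rangle$. Next, put $a_v=|\delta_v|\,\|\theta^v+\tau\Delta^v\|$ and evaluate $\rho,\rho',\rho''$ at $r_v+\tau\delta_v$. Then
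$$f''(\tau)\le\sum_v\Big(-|\rho''|a_v^2+4\rho'a_v\|\Delta^v\|+2\rho\|\Delta^v\|^2\Big)\le2\sum_vc(r_v+\tau\delta_v)\|\Delta^v\|^2\le2\beta^2 ,$$
where the middle step maximizes each summand over $a_v$. Taylor's theorem gives $f(1)\le f(0)+f'(0)+\beta^2$. □

We can now state the main result.

**Theorem 1.** *Let $(\mathbf x_i,y_i)_{i=1}^m$ be any sequence with $\|\mathbf x_i\|\le R$. For $\omega\ne0$ define*
$$B(\omega)=\min\Big\{\frac{D\|\omega\|^2}{1-\eta},\ \ \frac6\eta\,\Omega(\omega)^2\big(3+\ln(1+\kappa(\omega))\big)\Big\}.$$
*If $\omega$ separates the sequence, Algorithm 1 satisfies*
$$\sum_{i=1}^m\ell^2(\mathbf w_i,\mathbf x_i,y_i)\le R^2B(\omega).$$
*More generally, for every $\omega\neq0$,*
$$\Big(\sum_i\ell^2(\mathbf w_i,\mathbf x_i,y_i)\Big)^{1/2}\le R\sqrt{B(\omega)}+2\Big(\sum_i\ell^2(\omega,\mathbf x_i,y_i)\Big)^{1/2}.$$

*Proof.* We follow the primal-dual method (Shalev-Shwartz & Singer, 2007) and bound $\Phi_i=2\langle\omega,\theta_i\rangle-Q(\theta_i)$ from both sides. For every $r\in\mathcal R$,
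$$\Phi_{m+1}\le\sum_v\Big(2\,\omega^v\cdot\theta^v_{m+1}-\rho(r_v)\|\theta_{m+1}^v\|^2\Big)\le\sum_v\frac{\|\omega^v\|^2}{\rho(r_v)} .$$
Since $\rho\ge(1-\eta)/D$, this is at most the first term of $B(\omega)$.

For the second term, take $r$ optimal in Eq. (3) and write $\Omega=\Omega(\omega)$. The numbers $p_v=\|\omega^v\|^2/(r_v\Omega^2)$ sum to one, and $\sum_vp_vDr_v=\kappa(\omega)$. Also $\rho(t)\ge\eta t/(6(3+\ln(1+Dt)))$. By Jensen's inequality,
$$\sum_v\frac{\|\omega^v\|^2}{\rho(r_v)}\le\frac{6\Omega^2}\eta\sum_vp_v\big(3+\ln(1+Dr_v)\big)\le\frac{6\Omega^2}\eta\big(3+\ln(1+\kappa(\omega))\big).$$
Thus $\Phi_{m+1}\le B(\omega)$.

For the lower bound, let $\ell_i^\star=\ell(\omega,\mathbf x_i,y_i)$. Eq. (2) and the choice of $v_i$ give
$$\langle\mathbf w_i,\Delta_i\rangle=\alpha_i\big(\sqrt{\gamma(y_i,v_i)}-\ell_i\big),\qquad\langle\omega,\Delta_i\rangle\ge\alpha_i\big(\sqrt{\gamma(y_i,v_i)}-\ell_i^\star\big).$$
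The update $\Delta_i$ is supported on $[y_i,v_i]$, so Lemma 1 applies with $\beta=\alpha_iR$:
$$\Phi_{i+1}-\Phi_i\ge2\alpha_i(\ell_i-\ell_i^\star)-\alpha_i^2R^2=\frac{\ell_i^2-2\ell_i\ell_i^\star}{R^2}.$$
Summing and using $\Phi_1=0$, we get $\sum_i\ell_i^2\le R^2B(\omega)+2\sum_i\ell_i\ell_i^\star$. Apply Cauchy–Schwarz to the last sum and solve the resulting quadratic inequality. □

Since $\gamma(y_i,\hat y_i)\le\ell_i^2$, we obtain an error bound.

**Corollary 1.** *If $\omega$ separates the sequence, then $\sum_i\gamma(y_i,\hat y_i)\le R^2B(\omega)$.*

The first term of $B$ shows that the guarantee is always within a factor $1/(1-\eta)$ of Eq. (1). For fixed $\eta$, the second term improves on Eq. (1) by a factor of order $\kappa/\ln(1+\kappa)$, which can be of order $D/\ln D$.

The only new computation is the maximization in Eq. (5). This is a smooth concave program with $k-1$ variables and $O(k^2)$ linear constraints, so it can be solved to any prescribed accuracy in polynomial time. Exact solutions are unnecessary. Suppose the rates on round $i$ satisfy $\sum_v\rho'(r_v)(r'_v-r_v)\|\theta_i^v\|^2\le\xi_i$ for all $r'\in\mathcal R$. Then Lemma 1 holds with an additional term $\xi_i$, and Thm. 1 holds with $B(\omega)+\sum_i\xi_i$. Finally, the algorithm uses the instances only through $\|\theta^v\|^2$ and $\theta^v\cdot\mathbf x$, so it can be run with a Mercer kernel.

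## 4. Batch Learning and Generalization

Suppose the examples are drawn independently from a distribution $\mathcal D$. Run Algorithm 1 once over the sample, and let $f$ be the classifier defined by $\bar{\mathbf w}=\frac1m\sum_{i\le m}\mathbf w_i$. The standard conversion (Littlestone, 1989; Cesa-Bianchi et al., 2004) carries the improvement over to this setting.

**Theorem 2.** *Assume that $\|\mathbf x\|\le R$ and $\ell(\omega,\mathbf x,y)=0$ almost surely under $\mathcal D$. With probability at least $1-\delta$,*
$$\mathbb E_{(\mathbf x,y)\sim\mathcal D}\big[\gamma(y,f(\mathbf x))\big]\le\frac{2R^2B(\omega)\,(1+\ln(1/\delta))}m .$$

*Proof.* Let $Z_i=\ell_i^2/(R^2B(\omega))$, and let $\mu_i$ be its expectation given the first $i-1$ examples. By Thm. 1, $\sum_iZ_i\le1$ almost surely, so each $Z_i$ lies in $[0,1]$. On this interval $e^{-z}\le1-z/2$. Hence the conditional expectation of $e^{\mu_i/2-Z_i}$ is at most one, and $\mathbb E\exp\sum_i(\mu_i/2-Z_i)\le1$. By Markov's inequality, $\sum_i\mu_i\le2(1+\ln(1/\delta))$ with probability at least $1-\delta$. By convexity,
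$$\mathbb E\,\gamma(y,f(\mathbf x))\le\mathbb E\,\ell^2(\bar{\mathbf w},\mathbf x,y)\le\frac{R^2B(\omega)}m\sum_i\mu_i .\qquad\square$$

## 5. Lower Bounds

We first show that a sharper analysis of Hieron could not have given Thm. 1. Recall that after a mistake Hieron adds $\pm\alpha\mathbf x$ to the edges of $[y,\hat y]$, with $\alpha=\hat\ell/(\gamma(y,\hat y)\|\mathbf x\|^2)$, where $\hat\ell$ is the term $v=\hat y$ of Eq. (2). After this update, $y$ beats $\hat y$ on $\mathbf x$ by exactly $\sqrt{\gamma(y,\hat y)}$.

**Proposition 1.** *Let $\mathcal T$ be the path $0,1,\dots,D$ with $D\ge3$, and let Hieron break ties toward the root. There is a separable sequence in the unit ball of $\mathbb R^2$ on which Hieron has tree induced error at least $(D-1)^2/1600$, while Algorithm 1 with $\eta=1/2$ has error $O(D\ln D)$.*

*Proof.* We use three examples: $(\mathbf e_1,1)$, $(\mathbf e_2,0)$ and $(\bar{\mathbf x},D)$, where $\bar{\mathbf x}=(\mathbf e_1+\mathbf e_2)/2$. They are separated by the prototypes $\mathbf 0$ for label $0$, $\sqrt D(4,-4)$ for label $1$, $\sqrt D(3,-1)$ for label $D$, and $\sqrt D(3,-5)$ for all other labels. This $\omega$ has three nonzero edges and $\|\omega\|^2=50D$. Thus $\Omega(\omega)^2\le150D$, and Corollary 1 gives the second claim.

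Call a mistake *long* if $\{y,\hat y\}$ is $\{0,D\}$ or $\{1,D\}$. Presenting $(\bar{\mathbf x},D)$ first causes a long mistake. Let $\tau=\sqrt{D-1}/4$. Suppose that all rounds so far were long mistakes and that $\|\mathbf w^1\|<\tau$. Then $\mathbf w^2=\dots=\mathbf w^D$, so the scores are affine on the labels $1,\dots,D$. Another long mistake can therefore be forced if
$$\mathbf W^D\cdot\mathbf e_1\ge\tau,\qquad\text{or}\qquad\mathbf W^D\cdot\mathbf e_2\ge\tau,\qquad\text{or}\qquad\mathbf W^D\cdot\bar{\mathbf x}\le-\tau .$$
If none of these held, then $|\mathbf W^D\cdot\mathbf x|<3\tau$ on all three instances. The score of $D$ would differ from those of $0$ and $1$ by less than $4\tau=\sqrt{D-1}$, contradicting the effect of the last update.

We can thus force long mistakes until $\|\mathbf w^1\|\ge\tau$. An update moves $\mathbf w^1$ by at most $\sqrt2\,\hat\ell/D$, so $\sum_i\hat\ell_i\ge\tau D/\sqrt2$. Eq. (1) gives $\sum_i\hat\ell_i^2\le50D^2$. By Cauchy–Schwarz there are at least $\tau^2/100=(D-1)/1600$ rounds, each with error at least $D-1$. □

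Next we show that the logarithm in Thm. 1 is necessary on every tree, over the whole range of $\kappa$. The adversary hides the important edges and reveals their location by binary search.

**Theorem 3.** *Fix a tree of diameter $D\ge2$ and a number $\kappa\in[1,D]$, and let $A$ be sufficiently large. For every algorithm, possibly randomized, that chooses $\mathbf w_i$ before seeing $\mathbf x_i$, there is a sequence separated by some $\omega$ such that*
$$R^2\Omega(\omega)^2\le A,\qquad R^2D\|\omega\|^2\le\kappa A,\qquad\mathbb E\sum_i\ell^2(\mathbf w_i,\mathbf x_i,y_i)\ge\frac{A\ln(1+\kappa)}{120}.$$

*Proof.* By scaling, take $R=\sqrt2$. Set
$$L=\sqrt{A/12},\qquad J=\max\{1,\lfloor\log_2\kappa\rfloor\},\qquad\delta=\sqrt D/L\le1,\qquad p=\delta^2/2 .$$
Let $\mathbf e,\mathbf f_0,\dots,\mathbf f_J$ be orthonormal, and let $I_0$ be a path of $D$ edges with endpoints $a,a'$. Each round is independently an anchor, with probability $1-p$, or a probe, with probability $p$. The sequence ends after $J$ probes.

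- An *anchor* is $(\mathbf f_0-\delta\mathbf e,\,a)$ or $(\mathbf f_0+\delta\mathbf e,\,a')$, with equal probability.
- The $j$th *probe* is $(\sigma_j\mathbf e+\sigma'_j\mathbf f_j,\,u_j)$. Here $\sigma_j,\sigma_j'$ are fresh uniform signs, and the vertex $u_j$ splits $I_{j-1}$ as evenly as possible. We let $I_j$ be the part nearer to $a$ if $\sigma_j=1$, and the other part otherwise.

We first exhibit a separator. Let $h:\mathcal Y\to[0,1]$ satisfy $h(a)=0$ and $h(a')=1$, rise linearly along $I_J$, and be constant across every other edge. Then $u_j$ maximizes $\sigma_jh$. Give label $v$ the prototype
$$L\,h(v)\,\mathbf e+\sqrt D\Big(\mathbf 1[v\in\{a,a'\}]\,\mathbf f_0+\sum_j\mathbf 1[v=u_j]\,\sigma_j'\mathbf f_j\Big).$$
On every example the correct label wins by at least $\sqrt D$.

The norms of the $\mathbf f$-components of the edge vectors sum to at most a constant $K$ that depends only on $\mathcal T$. Since $2^J\le D$, we have $|I_J|\ge\lfloor D/2^J\rfloor\ge D/2^{J+1}$. Eq. (4) and $2^J\le2\kappa$ now give
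$$R^2\Omega(\omega)^2\le2(L+K)^2,\qquad R^2D\|\omega\|^2\le8\kappa L^2+2DK^2 .$$
For large $L$ these are at most $A$ and $\kappa A$.

Now condition on the past and on $\mathbf w_i$, and let $S=(\mathbf W_i^{a'}-\mathbf W_i^a)\cdot\mathbf e$. On an anchor, use the opposite endpoint as the competitor in Eq. (2). This shows that the mean loss is at least $\sqrt D-\delta S=\delta(L-S)$. On a probe, use $a'$ when $\sigma_j=1$ and $a$ otherwise. The $\mathbf f_j$ terms average to zero, and the mean loss is at least $S/2$. The expected squared loss of the round is therefore at least
$$(1-p)\,\delta^2[L-S]_+^2+\frac p4[S]_+^2\ \ge\ p\Big([L-S]_+^2+\frac14[S]_+^2\Big)\ \ge\ \frac{pL^2}5 .$$
The expected number of rounds is $J/p$. So the expected total is at least $JL^2/5=JA/60$, and some fixed sequence attains at least this value. Finally, $J\ge\frac12\ln(1+\kappa)$. □

The function $t\,(3+\ln(1+H/t))$ is increasing in both $t$ and $H$. Thms. 1 and 3 therefore show that the minimax loss under the two constraints of Thm. 3 is $\Theta(A\ln(1+\kappa))$.

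Both Eq. (1) and Thm. 1 depend on $\omega$ only through its edge norms. The next theorem shows that no function of the edge norms can substantially improve on $\Omega$. It holds even for the tree induced error and for arbitrary prediction rules. For a vector $b$ of edge norms, write $\Omega(b)$ for the corresponding value in Eq. (3).

**Theorem 4.** *Fix a tree, positive numbers $b_v$, and $\epsilon\in(0,1)$, and let $R$ be sufficiently large. For every online algorithm, possibly randomized, there is a sequence separated by some $\omega$ with $\|\omega^v\|\le b_v$ for all $v$, on which*
$$\mathbb E\sum_i\gamma(y_i,\hat y_i)\ge\tfrac12(1-\epsilon)^3R^2\Omega(b)^2 .$$

*Proof.* Let $r$ be optimal in Eq. (3). All its entries are positive. The Karush–Kuhn–Tucker conditions give a multiplier $\lambda_P\ge0$ for each path $P$ such that $\sum_{P\ni v}\lambda_P=b_v^2/r_v^2$, and $\sum_{v\in P}r_v=1$ whenever $\lambda_P>0$. Multiplying the first identity by $r_v$ and summing gives $\sum_P\lambda_P=\Omega(b)^2$.

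Let $n_P=\lfloor(1-\epsilon)^2R^2\lambda_P/|P|\rfloor$. Discard the paths with $n_P=0$ and orient the others. Take mutually orthonormal vectors $\mathbf f_P$ and $\mathbf e_{P,j}$, $j\le n_P$, and independent uniform signs $\sigma_{P,j}$. Present each instance $R(\sqrt{1-\epsilon}\,\mathbf e_{P,j}+\sqrt\epsilon\,\mathbf f_P)$ once. Its label is the last vertex of $P$ if $\sigma_{P,j}=1$, and the first vertex otherwise. Any prediction has expected error at least $|P|/2$. The expected total is at least $\sum_Pn_P|P|/2$, which exceeds the stated bound for large $R$.

It remains to construct $\omega$. Put $\mathbf u_P=n_P^{-1/2}\sum_j\sigma_{P,j}\mathbf e_{P,j}$ and start from
$$\omega^v=\sqrt{1-\epsilon}\;r_v\sum_{P\ni v}\pm\sqrt{\lambda_P}\,\mathbf u_P ,$$
with a plus sign when $P$ crosses $v$ away from the root. This vector has squared norm at most $(1-\epsilon)b_v^2$. On an instance belonging to $P$, the scores are monotone along $P$ and constant across all other edges. The correct endpoint beats the other one by $R(1-\epsilon)\sqrt{\lambda_P/n_P}\ge\sqrt{|P|}$.

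To obtain the margin against the remaining labels, add $\sqrt{D/\epsilon}\;\mathbf f_P/R$ to the prototypes of both endpoints of each $P$. This adds to each $\omega^v$ an orthogonal component of norm $O(1/R)$. For large $R$ we still have $\|\omega^v\|\le b_v$. □

## 6. Bounds Without the Logarithm

Thm. 3 concerns the hinge loss of prototypes fixed before the instance is seen. For the tree induced error, more general prediction rules can do better. We begin by matching the constant in Thm. 4.

**Theorem 5.** *For every $\epsilon\in(0,1/2]$ there is a randomized algorithm such that, for every sequence and every $\omega$ separating it,*
$$\mathbb E\sum_i\gamma(y_i,\hat y_i)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{R^2\Omega(\omega)^2}2+\frac{Dk}\epsilon\ln\frac D\epsilon .$$

*Proof.* First fix a positive $r\in\mathcal R$ and use the Euclidean norm $\|\mathbf w\|_r^2=\sum_v\|\mathbf w^v\|^2/r_v$. Start from $\mathbf w=0$. On round $i$, let $d_y$ be the distance from $\mathbf w$ to the convex set $\{\mathbf w':\ell(\mathbf w',\mathbf x_i,y)=0\}$. These sets are nonempty because separability forces $\mathbf x_i\ne0$. After seeing $y_i$, project $\mathbf w$ onto the set of $y_i$. The projection lowers $\|\mathbf w-\omega\|_r^2$ by at least $d_{y_i}^2$, so the values $d_{y_i}^2$ sum to at most $\|\omega\|_r^2$.

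The linear functional $\mathbf w\mapsto(\mathbf W^y-\mathbf W^{y'})\cdot\mathbf x_i$ has norm at most $R$. Its values on the sets of $y$ and $y'$ differ by at least $2\sqrt{\gamma(y,y')}$. Hence $R(d_y+d_{y'})\ge2\sqrt{\gamma(y,y')}$, and so
$$\tfrac12R^2d_y^2+\tfrac12R^2d_{y'}^2\ge\gamma(y,y').$$
View the edges of $\mathcal T$ as unit segments. The balls of radius $R^2d_y^2/2$ around the labels $y$ are pairwise intersecting subtrees. By the Helly property of subtrees they share a point. Round this point without bias to an endpoint of its edge, and predict that endpoint. The rounding preserves the expected distance to every vertex, so the expected total error is at most $R^2\|\omega\|_r^2/2$.

Now run one such learner for each $r\in\mathcal R$ whose entries are positive multiples of $\epsilon/D$. There are $N\le(D/\epsilon)^k$ of them. Multiplying the optimal rates by $1-\epsilon$ and rounding up shows that one has $\|\omega\|_r^2\le\Omega(\omega)^2/(1-\epsilon)$. Combine the learners by running Hedge on their expected errors. For losses in $[0,D]$, Hedge with parameter $1-\epsilon$ loses at most $(1+\epsilon)$ times the loss of the best learner plus $(D/\epsilon)\ln N$ (Freund & Schapire, 1997). □

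By Thms. 4 and 5, for every tree and every positive vector $b$ of edge norm bounds, the minimax error is $(\frac12+o(1))R^2\Omega(b)^2$ as $R\to\infty$. Knowledge of $b$ is not needed to approach this constant.

The additive term in Thm. 5 depends on the tree. Our last result has no such term.

**Theorem 6.** *There are an absolute constant $C$ and a deterministic algorithm, given only $\mathcal T$ and $R$, such that for every sequence, every $\omega$ separating it, and every integer $s\ge1$,*
$$\big|\{i:\gamma(y_i,\hat y_i)\ge s\}\big|\le\frac{C\,R^2\,\Omega(\omega)^2}s .$$

We scale so that $R=1$ and use mistake trees (Littlestone, 1988; Daniely et al., 2015). An *$s$-mistake tree* for a set $V$ of hypotheses is a complete binary tree. Each internal node carries an instance, and its two outgoing edges carry labels at distance at least $s$. The examples along every branch must be separated by some member of $V$. Let $\dim_sV$ be the largest depth of such a tree, with $\dim_s\emptyset=-1$.

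We bound this depth by describing a branch through the rounds on which a simple learner errs, an idea used by Ben-David et al. (2009). Our learner also needs advice about the position of each label on which it errs. The next lemma shows that this advice costs only a constant number of bits on average.

**Lemma 2.** *Suppose a deterministic procedure makes at most $M$ adaptive queries to a nondecreasing function from a finite ordered set into $\{0,\dots,K\}$. Then at most $4^{M+K}$ answer sequences are possible.*

*Proof.* The Catalan numbers satisfy $C_{g+1}=\sum_{a=0}^gC_aC_{g-a}$ and $C_{g+1}\le4C_g$. Add two sentinels with values $0$ and $K$. Call the difference between the values of two consecutive known points a *gap*. A new query inside a gap $g$ splits it into gaps $a$ and $g-a$. Assign this answer probability $C_aC_{g-a}/C_{g+1}$, and give the forced answer to a repeated query probability one.

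Let $\Pi$ be the product of $C_g$ over the current gaps. Each answer has probability at least $\frac14\Pi_{\rm new}/\Pi_{\rm old}$. Initially $\Pi=C_K\le4^K$, and always $\Pi\ge1$. Thus every complete answer sequence has probability at least $4^{-M-K}$, and these probabilities sum to at most one. □

**Lemma 3.** *For $L>0$ and $N=\lceil100L^2/s\rceil$, we have $\dim_s\{\omega:\Omega(\omega)\le L\}\le29N$.*

*Proof.* Put $\epsilon=\sqrt{s/50}$. Fix an $s$-mistake tree of depth $d$, one of its branches, and a separator $\omega$ of that branch with $\Omega(\omega)\le L$.

*Step 1: a small skeleton of $\omega$.* By perturbing the optimal rates, choose positive $b_v\ge\|\omega^v\|$ and a positive $r\in\mathcal R$ with $\sum_vb_v^2/r_v\le2L^2$. Replace each edge $v$ of $\mathcal T$ by a segment of length $b_v$. Interpolating the prototypes of $\omega$ linearly gives a $1$-Lipschitz map $\mathbf W$ on this metric tree. Let $h=r_v/b_v$ on segment $v$. The integral of $h$ along any path is at most $1$, and the integral of $1/h$ over the whole tree is at most $2L^2$.

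Call a point a *mark* if its depth is a positive multiple of $\epsilon$ and it has a descendant $\epsilon$ deeper. The marks and the root form a finite tree $S$, in which the parent of a mark lies $\epsilon$ above it. Let $z(y)$ be the deepest node of $S$ on the path from the root to label $y$. Its distance from $y$ is less than $2\epsilon$, so
$$\|\mathbf W(y)-\mathbf W(z(y))\|\le2\epsilon . \tag{6}$$

For a mark $z$, let $q_z>0$ be the least integral of $h$ over a downward path of length $\epsilon$ starting at $z$. Then
$$\sum_{z\text{ on a root path of }S}q_z\le1,\qquad\sum_z\frac1{q_z}\le N . \tag{7}$$
For the first inequality, use the paths between consecutive marks together with one path below the last mark. For the second, Cauchy–Schwarz bounds $\epsilon^2/q_z$ by the integral of $1/h$ over the minimizing path of $z$. These paths have disjoint interiors, so $\sum_z1/q_z\le2L^2/\epsilon^2\le N$. In particular, there are at most $N$ marks.

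Fix a depth-first traversal of $\mathcal T$, independently of $\omega$. It makes $S$ an ordered tree. For every ordered tree that admits weights satisfying Eq. (7), fix one such choice, and from now on let $q$ denote that choice. Thus $q$ depends only on the shape of $S$.

As the traversal moves through the metric tree, its deepest ancestor in $S$ performs the depth-first tour of $S$. This tour has at most $2N$ steps. Let $\pi(y)$ be the number of steps completed when $y$ is first visited. Then $\pi$ is nondecreasing in the preorder of $\mathcal T$, and $S$ and $\pi(y)$ determine $z(y)$.

*Step 2: a learner with advice.* For a node $z$ of $S$, let $\psi(z,\mathbf x)$ have one block for each mark $z'$. The block is $\sqrt{q_{z'}}\,\mathbf x$ if $z'$ is on the root path of $z$, and zero otherwise. Let $\nu$ have blocks $(\mathbf W(z')-\mathbf W(\text{parent of }z'))/\sqrt{q_{z'}}$. By Eq. (7),
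$$\langle\nu,\psi(z,\mathbf x)\rangle=\mathbf W(z)\cdot\mathbf x,\qquad\|\nu\|^2\le\epsilon^2N,\qquad\|\psi(z,\mathbf x)-\psi(z',\mathbf x)\|^2\le2 .$$

The learner knows the shape of $S$ and walks down the branch. It keeps a vector $\mathbf g$, initially zero, and at most one representative label for each node of $S$. Initially label $0$ represents the root, and no other node is represented. On instance $\mathbf x$, it finds the represented node maximizing $\langle\mathbf g,\psi(\cdot,\mathbf x)\rangle$. Let $u$ be the representative of that node. The learner guesses the outgoing edge whose label is closer to $u$. Ties are broken by fixed rules.

If the guess is wrong, the correct label $y$ satisfies $\gamma(y,u)\ge s/2$. The learner then queries $\pi(y)$ and so learns $z(y)$. If $z(y)$ is not represented, $y$ becomes its representative. This happens at most $N$ times.

Otherwise the learner adds $\psi(z(y),\mathbf x)-\psi(z(u),\mathbf x)$ to $\mathbf g$. By the choice of $u$, this vector has nonpositive inner product with $\mathbf g$. By Eq. (6), its inner product with $\nu$ is at least $\sqrt{s/2}-4\epsilon=\epsilon$. After $M$ such updates, the Perceptron argument gives $M\epsilon\le\langle\nu,\mathbf g\rangle\le\epsilon\sqrt N\sqrt{2M}$, so $M\le2N$. In total, at most $3N$ guesses are wrong.

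*Step 3: counting branches.* The branch can be reconstructed from the shape of $S$, the set of rounds with wrong guesses, and the answers to the queries. There are at most $\sum_{j\le N}C_j\le4^N$ shapes. Once the shape and the set of rounds are fixed, the queries come from a deterministic procedure, so Lemma 2 allows at most $4^{5N}$ answer sequences. Hence
$$2^d\le4^{6N}\sum_{j\le3N}\binom dj\le4^{6N}\,3^{3N}\,(4/3)^d ,$$
where we used $\sum_j\binom dj3^{-j}=(4/3)^d$. This gives $d\le29N$. □

*Proof of Thm. 6.* Write $\Omega=\Omega(\omega)$. By Cauchy–Schwarz, any two prototypes of $\omega$ are within distance $\Omega$. Some label lies at distance at least $D/2$ from $y_1$, so the margin condition gives $\Omega^2\ge D/2$.

First fix $s\le D$ and start with $L^2=D/2$. Let $V$ be the set of hypotheses of tree norm at most $L$ that separate all past examples. Whenever $V$ is empty, double $L^2$. On instance $\mathbf x$, let $V_y$ be the set of members of $V$ with zero loss on $(\mathbf x,y)$, and predict a label maximizing $\dim_sV_y$.

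An error of size at least $s$ lowers $\dim_sV$. Otherwise, mistake trees for $V_y$ and $V_{\hat y}$ could be joined into a deeper one for $V$. By Lemma 3 and $L^2/s\ge1/2$, each value of $L$ accounts for $O(L^2/s)$ such errors. Since $L^2$ never exceeds $2\Omega^2$, their total number is $O(\Omega^2/s)$.

To handle all $s$ at once we use the selection rule of Lepski (1990). Run the learner above for each $s=2^j\le D$, and call its prediction $\hat y^{(j)}$. Add a final level with $2^j>D$ that always predicts the root. Output $\hat y^{(j)}$ for the least $j$ such that $\gamma(\hat y^{(j)},\hat y^{(j')})\le2^{j'+1}$ for all $j'>j$.

Call level $j$ *accurate* on a round if $\gamma(y,\hat y^{(j)})<2^j$. If all levels $j'\ge j$ are accurate, then $j$ passes the test, so the selected level is at most $j$. The output then has error less than $3\cdot2^j$, and error zero if $j=0$. Given $s\le D$, take $j=0$ if $s<3$, and otherwise take $j$ with $3\cdot2^j\le s<6\cdot2^j$. An error of size at least $s$ requires some level $j'\ge j$ to be inaccurate. The number of such rounds is at most $\sum_{j'\ge j}O(\Omega^2/2^{j'})=O(\Omega^2/s)$. □

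Summing Thm. 6 over $s$ shows that $\sum_i\gamma(y_i,\hat y_i)^p=O(R^2\Omega(\omega)^2/(1-p))$ for every $p\in(0,1)$, uniformly over all trees. At $p=1$ our bounds have either the logarithm of Corollary 1 or the additive term of Thm. 5. We do not know whether both can be removed at once, or whether Thm. 6 can be achieved in polynomial time.
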